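# Vertex Angles and the Cost of Approximating the Efficient Set of Convex Quadratic Multiobjective Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The efficient set of a convex problem with $p$ criteria is usually approximated to accuracy $\varepsilon$ with about $\varepsilon^{-(p-1)/2}$ points. We show that for strongly convex, primal nondegenerate quadratic problems with bounded data and sensitivity, one angle governs how far this exponent can be lowered. Suppose the cones of the optimal primal-dual bases have opening at most $\varphi\in[\pi/2,\pi)$, and let $1<\sigma<2-\varphi/\pi$. Then the convex hull of $O(\varepsilon^{-(p-1)/(2\sigma)})$ points is $\varepsilon$-optimal on average over the weights, independently of the dimension. For $p\le3$ this holds for all weights; for $p\ge4$ we obtain a smaller saving for all weights. For two criteria and $n$ variables, a warm-start sweep from a centered starting point needs $O(\sqrt n\,\varepsilon^{-1/(2\sigma)})$ Newton systems. For $\varphi>\pi/2$ and large dimension, the threshold $2-\varphi/\pi$ is best possible, both for the number of points and for short-step sweeps.

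## 1 Introduction

A multicriteria problem typically has a continuum of incomparable optimal points, of which a numerical method can return only finitely many. One therefore wants to know how many points are needed and how much work they require.

For convex quadratic criteria on a polyhedron, Fliege and Heseler [7] sweep through the weights of a scalarization and pass from one problem to the next by an interior-point warm start, extending work of Yıldırım and Wright [19]. Their analysis concerns a single warm start. They observe widely varying speed-ups and conjecture that these are tied to the effect of the Hessians on the conditioning of the Newton system. We ask which feature of the KKT system determines the *order of the total cost* in the accuracy $\varepsilon$.

Our answer is an angle. The solution of each scalarized problem is a vertex of its primal-dual feasible polyhedron. If the basis cones at these vertices have opening at most $\varphi\in[\pi/2,\pi)$, then the solution has almost $2-\varphi/\pi$ derivatives in $L^2$ with respect to the weights. This holds for any number of criteria and equations, under strong convexity and primal nondegeneracy. The size and sensitivity of the problem enter only the constants. The bounds in the abstract follow from this smoothness.

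The order $\varepsilon^{-(p-1)/2}$ goes back to the approximation of convex bodies [5]; see [3] for Pareto curves. For one parameter, Giesen et al. [9] prove that $\varepsilon^{-1/2}$ is the right order when solutions are not combined. Mairal and Yu [11] and Ndiaye et al. [14] obtain bounds of this order for regularization paths with quadratic loss. Faster rates are available for smooth unconstrained problems [4]. With inequality constraints, however, the solution path can have exponentially many corners [8], and we know of no earlier dimension-free improvement of the exponent. Fliege [6] bounds the work per point of a warm-start method for general convex criteria, which is a different question from the optimal number of points.

Section 2 defines the problem and the angle. Section 3 proves the smoothness theorem, and Section 4 derives the bounds on the number of points. Section 5 analyses a sweep built on the warm-start step of [7]. Section 6 constructs worst-case instances.

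## 2 Convex Quadratic Multiobjective Optimization

### 2.1 The Problem

We minimize $p\ge2$ functions
$$f_i(x)=\tfrac12x^TQ_ix+c_i^Tx$$
with positive definite $Q_i$ over a nonempty set $G=\{x\in\mathbb R^n\mid Ax=b,\ x\ge0\}$. Here $A$ has $m\ge0$ rows. Norms are Euclidean or spectral, and $e$ is the vector of ones.

### 2.2 Scalarization

Let $Z=\{z\in\mathbb R^p\mid z\ge0,\ e^Tz=1\}$ and $d=p-1$. We identify the affine hull of $Z$ with $\mathbb R^d$. Put
$$F_z=\sum z_if_i,\qquad Q(z)=\sum z_iQ_i,\qquad c(z)=\sum z_ic_i .$$
The efficient solutions are the minimizers $x(z)$ of $F_z$ on $G$, for $z\in Z$. They are characterized by
$$Ax=b,\qquad s=Q(z)x+c(z)-A^T\lambda,\qquad x,s\ge0 \tag{1}$$
together with $x^Ts=0$.

**Definition 2.1** For a finite set $P\subset G$ let
$$\operatorname{gap}_P(z)=\min_{\operatorname{conv}P}F_z-\min_GF_z .$$
We call $P$ an *$\varepsilon$-approximation* if $\operatorname{gap}_P\le\varepsilon$ on $Z$. We call it a *mean $\varepsilon$-approximation* if the average of $\operatorname{gap}_P$ over $Z$ is at most $\varepsilon$.

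By the minimax theorem, the first condition says that for every $x\in G$ some $y\in\operatorname{conv}P$ has $f_i(y)\le f_i(x)+\varepsilon$ for all $i$.

Let $B$ be the support of $x(z)$ and $N$ its complement. We assume *primal nondegeneracy*: $A_B$ has full row rank for every $z\in Z$. This is automatic for $m=0$, and holds for almost every feasible $b$ if $A$ has full row rank.

Under this assumption $w(z)=(x(z),s(z))$ is unique. It is also continuous, since $x$ is continuous and a basis inside $B$ determines $\lambda$ near $z$. The graph of $w$ is semialgebraic. So a segment of weights splits into finitely many intervals with constant $B$, and on each of them $w$ is a rational function without poles on the segment.

### 2.3 The Vertex Angle

For $v=(\Delta x,\Delta s)$ write $v^\circ=(\Delta x_N,\Delta s_B)$. Consider the conditions
$$A\Delta x=0,\qquad \Delta s-Q(z)\Delta x-\Delta c\in\operatorname{range}A^T. \tag{2}$$
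For each $\Delta c$, they have exactly one solution with $v^\circ=0$. We denote it by $J_z\Delta c$; it is the response of the optimal basis to a change of the cost vector. Define
$$T(z)=\{v\mid v\text{ satisfies (2) with }\Delta c=0,\ \ v^\circ\ge0\}.$$
Under strict complementarity, $T(z)$ is the tangent cone of the polyhedron (1), in the variables $(x,s)$, at its vertex $w(z)$.

**Definition 2.2** Let $\pi/2\le\varphi<\pi$ and $L\ge1$. A primal nondegenerate problem belongs to the class $\mathcal C(\varphi,L)$ if, for all $z\in Z$ and all $i$,

1. any two nonzero vectors of $T(z)$ form an angle of at most $\varphi$;
2. $\|Q_i\|$, $\|Q_i^{-1}\|$, $\|c_i\|$, $\|w(z)\|$ and $\|J_z\|$ are at most $L$.

From now on, $C$ and $c$ denote positive constants depending only on $p$, $\varphi$, $L$ and an exponent $\sigma$. In particular, they do not depend on $n$ or $m$. Along a segment we have $w'=J_z(Q(z')x+c(z'))$, so $w$ is $C$-Lipschitz.

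The angle can be bounded by familiar condition numbers. Let $\bar\chi$ be the maximum of $\|A_{B_0}^{-1}A\|$ over all bases $B_0$, as in [18]. Multiplying all criteria by a common factor, we may place their spectra in an interval $[\kappa^{-1/2},\kappa^{1/2}]$.

**Proposition 2.3** *With this scaling, condition 1 holds with $\varphi=2\arctan\sqrt\kappa$ if $m=0$, and with $\varphi=2\arctan(10\bar\chi^2\sqrt\kappa)$ if $m>0$.*

**Proof:** Suppose that $k_1\|v^\circ\|\le\|v\|\le k_2\|v^\circ\|$ for all solutions of (2) with $\Delta c=0$. For unit vectors $u,v\in T(z)$ we then have
$$\|u+v\|\ge k_1\|u^\circ+v^\circ\|\ge k_1\|u^\circ-v^\circ\|\ge (k_1/k_2)\|u-v\| .$$
Hence their angle is at most $2\arctan(k_2/k_1)$. Put $k=\sqrt\kappa$.

Let $m=0$ and $v^\bullet=(\Delta x_B,\Delta s_N)$. Since $(Q-kI)(Q-k^{-1}I)\preceq0$,
$$\|v^\circ\|^2+\|v^\bullet\|^2\le(k+k^{-1})\Delta x^T\Delta s\le(k+k^{-1})\|v^\circ\|\|v^\bullet\| .$$
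So $k^{-1}\|v^\circ\|\le\|v^\bullet\|\le k\|v^\circ\|$, and we may take $k_2/k_1=k$.

Let $m>0$, $\rho=\|v^\circ\|$ and $q^2=\Delta x^TQ\Delta x$. Then $\|\Delta x\|$ and $\|Q\Delta x\|$ are at most $\sqrt kq$. Every $y\in\operatorname{range}A^T$ has $\|y\|\le\bar\chi\|y_B\|$, so $\|\Delta s\|\le2\bar\chi\sqrt kq+\bar\chi\rho$. From
$$q^2=\Delta x^T\Delta s\le\rho(\|\Delta x\|+\|\Delta s\|)$$
we get $q\le4\bar\chi\sqrt k\rho$. Thus $\rho\le\|v\|\le10\bar\chi^2k\rho$. □

The angle can be much smaller than these bounds. For example, let $m=0$ and let all $Q_i$ have nonpositive off-diagonal entries. Then $Q(z)_{BB}^{-1}$ is entrywise nonnegative, so $\Delta x\ge0$ on $T(z)$. Scaling the criteria down makes $\Delta s$ small relative to $\Delta x$. Condition 1 then holds with $\varphi$ as close to $\pi/2$ as we wish, whatever $\kappa$ is.

## 3 Smoothness of the Solution Map

Call a path $z:\mathbb R\to Z$ *admissible* if it is $1$-Lipschitz, piecewise affine with at most $C$ pieces, and constant on both sides of an interval of length $C$. We write $w(t)=w(z(t))$ and
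$$R(t,y)=w(t+y)-w(t)-yw'(t).$$

Up to a small error, all remainders $R(t,y)$ lie in the single cone $T(z(t))$. The same is therefore true of the left and right fractional derivatives of Marchaud type [16], which are positive combinations of remainders. In $L^2$, however, these two derivatives of order $\sigma$ always form the angle $\pi(2-\sigma)$. If this exceeds $\varphi$, they must be small.

**Theorem 3.1** *Consider a problem in $\mathcal C(\varphi,L)$ and let $1<\sigma<2-\varphi/\pi$. For every admissible path and every $y\in\mathbb R$,*
$$\int\|R(t,y)\|^2dt\le C|y|^{2\sigma},\qquad \int\|w'(t+y)-w'(t)\|^2dt\le C|y|^{2\sigma-2}. \tag{3}$$

**Proof:** The function $w'$ is piecewise smooth with compact support. Its Fourier transform $\widehat{w'}(\xi)=\int w'(t)\exp(-i\xi t)\,dt$ is therefore $O(1/|\xi|)$. The transform of $R(\cdot,y)$ is
$$\widehat{w'}(\xi)\,\frac{\exp(i\xi y)-1-i\xi y}{i\xi}.$$
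For the given problem, $\|R(\cdot,y)\|_{L^2}=O(\min\{|y|^{3/2},|y|\})$. Since $1<\sigma<3/2$, the integrals
$$D_\pm(t)=\int_0^\infty R(t,\pm y)\,y^{-1-\sigma}dy$$
converge in $L^2$. We use the classical formula
$$\int_0^\infty(\exp(i\xi y)-1-i\xi y)\,y^{-1-\sigma}dy=\Gamma(-\sigma)(-i\xi)^\sigma .$$
With Plancherel's theorem it gives
$$\|D_\pm\|_{L^2}^2=H^2:=\frac{\Gamma(-\sigma)^2}{2\pi}\int|\xi|^{2\sigma-2}\|\widehat{w'}\|^2d\xi,\qquad \langle D_+,D_-\rangle=H^2\cos\pi\sigma . \tag{4}$$

Now fix a point $t$ near which $B$ is constant and $z$ is affine. This excludes finitely many $t$. Since $x_N$ and $s_B$ vanish near $t$,
$$R(t,y)^\circ=(x_N(t+y),\,s_B(t+y))\ge0 .$$
Put $\rho=z(t+y)-z(t)-yz'(t)$. Taking Taylor remainders in (1) shows that $R(t,y)$ satisfies (2) at $z(t)$ with
$$\Delta c(t,y)=Q(\rho)x(t)+c(\rho)+Q\big(z(t+y)-z(t)\big)\big(x(t+y)-x(t)\big).$$
Consequently
$$R(t,y)-J_{z(t)}\Delta c(t,y)\in T(z(t)). \tag{5}$$

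We have $\|\Delta c\|\le C(\|\rho\|+\|z(t+y)-z(t)\|^2)$. Moreover, $\|\rho\|\le2|y|$, and $\rho=0$ unless $t$ is within $|y|$ of a corner of the path. Thus $\|\Delta c(\cdot,y)\|_{L^2}\le C|y|^{3/2}$ for $|y|\le1$. For $|y|\ge1$ this norm is at most $C|y|$, because $z$ is bounded and $\|z'\|_{L^2}\le C$.

Integrate (5) against $|y|^{-1-\sigma}$ over each half-line. As $T(z(t))$ is a closed convex cone, we obtain functions $U_\pm$ with
$$U_\pm(t)\in T(z(t)),\qquad \|U_\pm-D_\pm\|_{L^2}\le C .$$
Since $\cos\varphi\le0$, the angle condition and the Cauchy–Schwarz inequality give
$$(H+C)^2\cos\varphi\le\langle U_+,U_-\rangle\le H^2\cos\pi\sigma+2CH+C^2 .$$
Hence $(\cos\varphi-\cos\pi\sigma)H^2\le4CH+2C^2$. The factor on the left is positive, because $\pi<\pi\sigma<2\pi-\varphi$. So $H\le C$.

Finally, (3) follows from (4) and the inequalities $|\exp(ia)-1-ia|\le2|a|^\sigma$ and $|\exp(ia)-1|\le2|a|^{\sigma-1}$. □

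Let $\Pi$ be the Euclidean projection onto $Z$, and extend $w$ to $\mathbb R^d$ by $w(z)=w(\Pi z)$. On any segment, $\Pi$ is piecewise affine with at most $2^p$ pieces. Applying Theorem 3.1 to the segments parallel to $y$ and using Fubini's theorem, we obtain the following.

**Corollary 3.2** *Under the assumptions of Theorem 3.1, let $\Omega\subset\mathbb R^d$ be a cube of side at most $C$ and let $\|y\|\le C$. Then*
$$\int_\Omega\|w(z+y)-w(z)-w'(z)y\|^2dz\le C\|y\|^{2\sigma}.$$

The gain over Lipschitz continuity is reminiscent of Meyers' theorem for elliptic equations [12]. The limit $3/2$ also occurs in the results on $u\mapsto|u|$ in fractional Sobolev spaces [2, 13].

## 4 Approximations with Few Points

Throughout this section, the problem lies in $\mathcal C(\varphi,L)$ and $1<\sigma<2-\varphi/\pi$.

### 4.1 A Single Cube of Weights

For a cube $I\subset\mathbb R^d$, let $kI$ be the concentric cube $k$ times as wide. Let $a_I$ be the best affine approximation of $w$ in $L^2(5I)$. Let $\eta(I)^2$ be the average of $\|w-a_I\|^2$ over $5I$.

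**Lemma 4.1** *There is a set $P_I$ of at most $2^d$ efficient solutions such that*
$$\operatorname{gap}_{P_I}(z)\le C\big(\eta(I)^2+\|w(z)-a_I(z)\|^2\big)\qquad\text{for }z\in I\cap Z.$$

**Proof:** Put $r=w-a_I$. Divide $3I$ into $3^d$ equal cubes. In each of the $2^d$ corner cubes choose $z_k$ with $\|r(z_k)\|^2\le5^d\eta(I)^2$, and let $P_I$ consist of the points $x(z_k)$.

Every $z\in I$ is a convex combination $\sum\theta_kz_k$, since each closed orthant with apex $z$ contains one of the $z_k$. For $z\in I\cap Z$ put $\hat x=\sum\theta_kx(z_k)$. Then
$$F_z(\hat x)-F_z(x(z))=\sum\theta_k\,s(z)^Tx(z_k)+\tfrac12(\hat x-x(z))^TQ(z)(\hat x-x(z)).$$
The last term has the required size, because $\|\hat x-x(z)\|\le\|r(z)\|+\max_k\|r(z_k)\|$.

For the first term, consider a component $w_j$ that vanishes at some $u\in3I$. Let $\eta_j^2$ be the average of $r_j^2$ over $5I$. Let $h$ be the side of $I$ and $g$ the norm of the gradient of $(a_I)_j$.

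On a fixed fraction of the ball of radius $h$ about $u$, we have $(a_I)_j\le|r_j(u)|-gh/2$. Since $w_j\ge0$, it follows that $gh\le C(|r_j(u)|+\eta_j)$. Hence
$$w_j(u')\le C\big(|r_j(u)|+|r_j(u')|+\eta_j\big)\qquad\text{for }u'\in3I. \tag{6}$$

If $s_i(z)x_i(z_k)>0$, then $x_i(z)=0$ and $s_i(z_k)=0$. So (6) applies to both factors. Summation over $i$ gives
$$s(z)^Tx(z_k)\le C\big(\|r(z)\|^2+\|r(z_k)\|^2+\eta(I)^2\big).\qquad\square$$

### 4.2 The Number of Points

**Theorem 4.2** *Consider a problem in $\mathcal C(\varphi,L)$, and let $1<\sigma<2-\varphi/\pi$ and $0<\varepsilon\le1$.*

*(a) There is a mean $\varepsilon$-approximation with at most $C\varepsilon^{-(p-1)/(2\sigma)}$ points.*

*(b) If $p\le3$, there is an $\varepsilon$-approximation with at most $C\varepsilon^{-(p-1)/(2\sigma)}$ points.*

*(c) If $p\ge4$, there is an $\varepsilon$-approximation with at most $C\varepsilon^{-(p-1)/2+\sigma-1}$ points.*

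**Proof:** Consider the dyadic subcubes of a fixed cube containing $Z$. Compare $a_I$ with the first-order Taylor polynomial of $w$ at a point of $5I$, and average over this point. Corollary 3.2 then gives
$$\sum_{I\text{ of side }h}\eta(I)^2\le Ch^{2\sigma-d}. \tag{7}$$
The union of the sets $P_I$ at side $h$ has at most $Ch^{-d}$ points. By Lemma 4.1 and (7), its mean gap is at most $Ch^{2\sigma}$. This proves (a).

For (b) and (c) we refine adaptively, in the manner of Birman and Solomjak [1]. Fix $0<\delta\le1/2$. Consider the dyadic levels down to the first one of side at most $\delta$. Their number is $\Lambda=O(\log(1/\delta))$.

Call a cube of these levels *bad* if $\eta(I)>\delta$. By (7), the number of bad cubes of side $h$ is at most
$$C\min\{h^{-d},\,h^{2\sigma-d}\delta^{-2}\}\le C\delta^{-q},\qquad q=\max\{d/\sigma,\ d+2-2\sigma\}.$$
Starting at the top, subdivide every cube that contains a bad cube and is not on the last level. This gives a partition into at most $C\Lambda^2\delta^{-q}$ cubes.

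Let $I$ belong to the partition and let $z\in I$. Let $I=I_0\supset\dots\supset I_k\ni z$ be the chain down to the last level. As $w$ is Lipschitz, both $\eta(I_k)$ and $\|w(z)-a_{I_k}(z)\|$ are at most $C\delta$. For $j<k$ we have $\eta(I_j)\le\delta$.

Since $5I_{j+1}\subset5I_j$, the equivalence of norms on affine functions, applied componentwise, gives
$$\|a_{I_j}(z)-a_{I_{j+1}}(z)\|\le C\eta(I_j).$$
Thus $\|w(z)-a_I(z)\|\le C\Lambda\delta$. By Lemma 4.1, the union of the sets $P_I$ has gap at most $C\Lambda^2\delta^2$ everywhere.

We have $q=d/\sigma$ for $d\le2$ and $q=d+2-2\sigma$ for $d\ge3$. In both cases $q$ decreases strictly in $\sigma$. Running the argument with a slightly larger $\sigma$ therefore absorbs the logarithms. □

## 5 A Warm-Start Sweep

Let $p=2$ and $z=(1-t,t)$, and write $Q(t)$, $c(t)$, $x(t)$ accordingly. The same analysis applies to any segment of weights of a problem with more criteria. We keep the assumptions of Section 4.

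### 5.1 The Algorithm

Fix $0<\varepsilon\le1$ and put $\mu=\varepsilon/n$. Write $X=\operatorname{diag}(x)$ and $S=\operatorname{diag}(s)$. Let $\mathcal N(t)$ be the set of solutions of (1) with $x,s>0$ and $\|Xs-\mu e\|\le\mu/16$.

Nondegeneracy implies that $G$ contains a positive vector. So the central point $(x^*(t),s^*(t))$ with $X^*s^*=\mu e$ exists and is smooth in $t$.

For a new weight $t^+$ we solve systems
$$-Q(t^+)\Delta x+A^T\Delta\lambda+\Delta s=r_1,\qquad A\Delta x=0,\qquad S\Delta x+X\Delta s=r_2 .$$
The *warm-start step* of [7] has $r_1=(Q(t^+)-Q(t))x+c(t^+)-c(t)$ and $r_2=0$. The *centering step* has $r_1=0$ and $r_2=\mu e-Xs$.

As in [7], the increment of the weight grows after a success and shrinks after a failure. Unlike [7], we use a narrow neighborhood and retry after a failure.

**Algorithm I: Short-step sweep**

*Initialization:* Take a point of $\mathcal N(0)$ and store its $x$. Set $t=0$ and $h=h_0=\varepsilon^{1/4}$.

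*Loop:* While $t<1$, compute the warm-start step for $t^+=\min\{1,t+h\}$.

- If $-\Delta x^T\Delta s>\mu/16$, reject the step and halve $h$.
- Otherwise take the step, then take one centering step, and store $x$. Set $t=t^+$ and $h=\min\{2h,h_0\}$.

### 5.2 Acceptance of the Warm-Start Step

Functions of vectors are understood componentwise. Put $\ell^*(t)=\frac12\log(x^*(t)/s^*(t))$.

Two solutions of the linear equations in (1) for the same weight satisfy
$$(x-\tilde x)^T(s-\tilde s)=(x-\tilde x)^TQ(t)(x-\tilde x)\ge0. \tag{8}$$
In particular, every solution of (1) has
$$\|x-x(t)\|^2\le L\,x^Ts. \tag{9}$$

**Lemma 5.1** *Suppose the current point lies in $\mathcal N(t)$.*

*(a) If $\|\ell^*(t^+)-\ell^*(t)\|\le1/8$, the warm-start step is accepted.*

*(b) If it is accepted, the point after centering lies in $\mathcal N(t^+)$. Both steps satisfy $\|X^{-1}\Delta x\|,\|S^{-1}\Delta s\|\le1/3$.*

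**Proof:** Put $u=Xs/\mu$ and $\ell=\frac12\log(x/s)$. Then $\|\sqrt u-e\|\le0.032$. Comparison with the central point in (8) gives
$$\sum_i\big(u_i+1-2\sqrt{u_i}\cosh(\ell_i-\ell_i^*(t))\big)\ge0 .$$
Hence $\sum\sqrt{u_i}(\ell_i-\ell_i^*(t))^2\le\|\sqrt u-e\|^2$, and so $\|\ell-\ell^*(t)\|\le1/30$.

For the warm-start step put $q=\sqrt u\,\Delta x/x=-\sqrt u\,\Delta s/s$. Then $-\Delta x^T\Delta s=\mu\|q\|^2$. Let $\zeta=\ell^*(t^+)-\ell$. Apply (8) to the new point and the central point for $t^+$. The result is
$$\|q-\sinh\zeta\|\le\|\cosh\zeta-\sqrt u\| .$$
Therefore $\|q\|\le\exp\|\zeta\|-1+0.032$. This is less than $1/4$ if $\|\zeta\|\le1/8+1/30$, which proves (a).

If the step is accepted, then $\|q\|\le1/4$, so the relative changes have norm at most $0.26$. The new value of $u$ is $u-q^2$, which is within $1/8$ of $e$.

For the centering step put $q_1=\sqrt u\,\Delta x/x$ and $q_2=\sqrt u\,\Delta s/s$, using the new values. Then $q_1+q_2=(e-u)/\sqrt u$ and $q_1^Tq_2\ge0$. Thus $\|q_1\|^2+\|q_2\|^2\le1/56$, and the relative changes have norm at most $1/7$. The final value of $u$ is $e+q_1q_2$, which is within $1/112$ of $e$. □

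### 5.3 Complexity Estimates

As in the Riemannian view of short-step methods [15], the cost is controlled by the speed of $\ell^*$.

**Lemma 5.2** *We have $E:=\int_0^1\|(\ell^*)'\|^2dt\le Cn\,\varepsilon^{-1/\sigma}$.*

**Proof:** Differentiating $X^*s^*=\mu e$ and $Ax^*=b$ gives
$$\mu\|(\ell^*)'\|^2=-((x^*)')^T(Qx^*+c)'.$$
For the exact solution, $(x')^T(Qx+c)'=(x')^Ts'=0$ almost everywhere.

Put $r=x^*-x$ and $v=(Qx+c)'+Qx'$. By (9), $\|r\|\le C\sqrt\varepsilon$. For any function $\bar v$, Young's inequality yields
$$\mu\|(\ell^*)'\|^2=-(r')^Tv-(r')^TQr'-(x'+r')^TQ'r\le-(r')^T\bar v+C\|v-\bar v\|^2+C\sqrt\varepsilon .$$

Divide $[0,1]$ into equal intervals of length $h$, and let $\bar v$ be the average of $v$ on each. By (3),
$$\int_0^{1-y}\|v(t+y)-v(t)\|^2dt\le Cy^{2\sigma-2}\qquad(0\le y\le1).$$
Hence $\int\|v-\bar v\|^2\le Ch^{2\sigma-2}$, and the squared norms of the jumps of $\bar v$ sum to at most $Ch^{2\sigma-3}$. By Cauchy–Schwarz, the total variation of $\bar v$ is at most $Ch^{\sigma-2}$.

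Since $v$ is bounded, summation by parts now gives
$$\mu E\le C\big(\sqrt\varepsilon\,h^{\sigma-2}+h^{2\sigma-2}\big).$$
Choosing $h$ within a factor $2$ of $\varepsilon^{1/(2\sigma)}$, we get $\mu E\le C\varepsilon^{1-1/\sigma}$. □

**Theorem 5.3** *Consider a bicriteria problem in $\mathcal C(\varphi,L)$ and let $1<\sigma<2-\varphi/\pi$. Started in $\mathcal N(0)$, Algorithm I solves at most $C\sqrt n\,\varepsilon^{-1/(2\sigma)}$ linear systems. The stored points form a $C\varepsilon$-approximation.*

**Proof:** By Lemma 5.1, a rejection with increment $h$ implies
$$\int_t^{t^+}\|(\ell^*)'\|^2>\frac1{64h}.$$
Between two rejections with the same $h$ there is an accepted step of size $h/2$. So their starting weights are at least $h/2$ apart, and the intervals $[t,t^+)$ belonging to one $h$ cover no point more than twice.

The number of rejections with increment $h$ is thus at most $\min\{3/h,\,128hE\}$. Summing over $h=2^{-k}h_0$ gives $O(\sqrt E)$ rejections.

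Every accepted step with $h<h_0$ undoes an earlier halving. At most $1/h_0+1$ accepted steps have $h=h_0$. Lemma 5.2 now gives the bound on the number of systems.

For the accuracy, let $(x_1,\lambda_1,s_1)$ and $(x_2,\lambda_2,s_2)$ be consecutive centered iterates, with weights $t_1<t_2$. Let $(\hat x,\hat\lambda,\hat s)$ and $t$ be their convex combinations with coefficient $\theta$. Lemma 5.1(b) gives $\hat x\le2x_1$ and $\hat s\le2s_1$, so $\hat x^T\hat s\le5\varepsilon$. The dual residual is
$$\rho=Q(t)\hat x+c(t)-A^T\hat\lambda-\hat s=-\theta(1-\theta)(t_2-t_1)Q'(x_2-x_1).$$
By (9), $\|\rho\|\le Ch_0(h_0+\sqrt\varepsilon)\le C\sqrt\varepsilon$. By strong convexity, the gap of $\hat x$ at weight $t$ is at most $\hat x^T\hat s+L\|\rho\|^2/2\le C\varepsilon$. □

The algorithm uses no knowledge of $\varphi$, $\sigma$ or $L$.

## 6 Worst-Case Instances

By a *short-step sweep* we mean any sequence of strictly positive solutions of (1) with the following properties:

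- its weights begin at $t=0$ and end at $t=1$;
- every point satisfies $Xs\le2\mu e$, where $\mu=\varepsilon/n$;
- every step satisfies $\|X^{-1}\Delta x\|,\|S^{-1}\Delta s\|\le1/2$.

The directions are arbitrary. The steps taken by Algorithm I form such a sequence.

**Theorem 6.1** *Let $\pi/2<\varphi<\pi$. There is an $L$ depending only on $\varphi$ such that the following holds for $2-\varphi/\pi<\sigma<3/2$ and all sufficiently small $\varepsilon$.*

*(a) For each fixed $p\ge2$, some problem in $\mathcal C(\varphi,L)$ has no mean $\varepsilon$-approximation with fewer than $c\,\varepsilon^{-(p-1)/(2\sigma)}$ points.*

*(b) For every $n\ge1/\varepsilon$, some bicriteria problem in $\mathcal C(\varphi,L)$ with $n$ variables has no short-step sweep with fewer than $c\sqrt n\,\varepsilon^{-1/(2\sigma)}$ steps.*

We first prescribe the solutions at finitely many weights, and then find a problem that has them.

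### 6.1 Prescribing the Solutions

Let $Y\subset Z$ be finite and contain the vertices of $Z$. Call $\nu\in\mathbb R^Y$ *balanced* if $\sum\nu_za(z)=0$ for all affine functions $a$. For a family of vectors $x_z$ write $x[\nu]=\sum\nu_zx_z$.

For balanced $\nu,\nu'$ put
$$\hat\nu(\xi)=\sum_z\nu_z\exp(-i\xi^Tz),\qquad K(\nu,\nu')=\int_{\mathbb R^d}\hat\nu(\xi)\overline{\hat\nu'(\xi)}\,\|\xi\|^{-d-2\sigma}d\xi .$$
This is a real symmetric form. The integral converges because $\hat\nu(\xi)=O(\|\xi\|^2)$ at $0$.

If $\nu$ is supported on a translate of $M^{-1}\mathbb Z^d$, integration over $[-\pi M,\pi M]^d$ gives
$$K(\nu,\nu)\ge cM^{-2\sigma}\|\nu\|^2. \tag{10}$$

**Lemma 6.2** *There are $\gamma>\sin\varphi$ and $c_0>0$, independent of $Y$, with the following property. For some $n_0\le3|Y|^2$ there are vectors $x_z,s_z\in\mathbb R^{n_0}_+$ $(z\in Y)$ of norm at most $1$ such that $x_z^Ts_z=0$ and, for all balanced $\nu,\nu'$,*
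$$x[\nu]^Tx[\nu']=s[\nu]^Ts[\nu']=c_0K(\nu,\nu'),\qquad x[\nu]^Ts[\nu']=\gamma c_0K(\nu,\nu').$$

**Proof:** For functions on $\mathbb R$ put
$$\langle g,h\rangle_\sigma=\frac1{2\pi}\int|\tau|^{2\sigma}\hat g\,\overline{\hat h}\,d\tau,\qquad \check g(t)=g(-t).$$
Let $g(t)=t^{\sigma-1/2+\delta}\exp(-t)$ for $t>0$, and $g(t)=0$ otherwise. Its transform is a positive multiple of $(1+i\tau)^{-\sigma-1/2-\delta}$.

So $\gamma=\langle g,\check g\rangle_\sigma/\langle g,g\rangle_\sigma$ is the average of $\cos((2\sigma+1+2\delta)\arctan|\tau|)$ with weight $|\tau|^{2\sigma}(1+\tau^2)^{-\sigma-1/2-\delta}$. As $\delta\downarrow0$, the normalized weight escapes to infinity. Hence
$$\gamma\to\sin\pi(\sigma-1)>\sin\varphi .$$
Fix a small $\delta$. After translating, mollifying and cutting off, we may assume that $0\le g\in C_c^\infty(0,\infty)$ and still $\gamma>\sin\varphi$.

On $\mathbb R^d\times\mathbb R$, with the measure $\|\omega\|^{-d}d\omega\,d\beta$, define
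$$u_z=\|\omega\|^{-\sigma}g(\omega^Tz-\beta),\qquad v_z=\|\omega\|^{-\sigma}\check g(\omega^Tz-\beta).$$
The supports of $g$ and $\check g$ have positive distance. So there is an $\omega_0>0$ such that, whenever $\|\omega\|<\omega_0$, one of these two functions of $z$ vanishes on all of $Z$.

For such $(\omega,\beta)$, modify each of the two functions as follows. Subtract its first-order Taylor polynomial at a fixed point of $Z$, then add the maximum modulus of the result over $Z$. The modified functions are nonnegative and $O(\|\omega\|^{2-\sigma})$, and they vanish for $\beta$ outside a bounded set.

Now $u_zv_z=0$, and the $L^2$ norms of $u_z$ and $v_z$ are bounded uniformly in $z$. The sums $u[\nu]$ and $v[\nu]$ are unchanged for balanced $\nu$.

Apply Plancherel's theorem in $\beta$ and substitute $\xi=\tau\omega$, as in Calderón's reproducing formula:
$$\langle u[\nu],v[\nu']\rangle=\frac1{2\pi}\iint\hat\nu(\tau\omega)\overline{\hat\nu'(\tau\omega)}\,\hat g(-\tau)^2\,\frac{d\omega\,d\tau}{\|\omega\|^{d+2\sigma}}=\langle g,\check g\rangle_\sigma K(\nu,\nu').$$
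In the same way,
$$\langle u[\nu],u[\nu']\rangle=\langle v[\nu],v[\nu']\rangle=\langle g,g\rangle_\sigma K(\nu,\nu').$$

Richter's theorem [17, Theorem 1.24] states that the integrals of $k$ integrable real functions with respect to a positive measure are reproduced by a positive measure with at most $k$ atoms. Apply it to all pairwise products of the functions $u_z,v_z$ with $z\in Y$. Let $x_z$ and $s_z$ list the values of $u_z$ and $v_z$ at the atoms, multiplied by the square roots of the masses. A fixed rescaling makes their norms at most $1$. □

**Lemma 6.3** *Let $x_z,s_z\in\mathbb R^n_+$ $(z\in Y)$ have norm at most $2$ and satisfy $x_z^Ts_z=0$. Suppose that on balanced vectors the form $x[\nu]^Ts[\nu']$ is symmetric and*
$$2x[\nu]^Ts[\nu]\ge\sin\varphi\,\big(\|x[\nu]\|^2+\|s[\nu]\|^2\big). \tag{11}$$
*Then some problem in $\mathcal C(\varphi,L)$ with $m=0$ and $Q_1=\dots=Q_p$ has $w(z)=(x_z,s_z)$ for all $z\in Y$. Here $L$ depends only on $\varphi$.*

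**Proof:** Put $k=\tan(\varphi/2)>1$. Inequality (11) is equivalent to
$$\Big\|s[\nu]-\frac{k+k^{-1}}2x[\nu]\Big\|\le\frac{k-k^{-1}}2\|x[\nu]\| .$$
By Krein's theorem [10], a symmetric contraction from a subspace into the whole space extends to a self-adjoint contraction. Hence there is a symmetric $Q$ with spectrum in $[k^{-1},k]$ and $Qx[\nu]=s[\nu]$ for all balanced $\nu$.

It follows that $s_z-Qx_z$ is the restriction to $Y$ of an affine function $c(z)$. Its values $c_i$ at the vertices of $Z$ have norm at most $2+2k$. The pairs $(x_z,s_z)$ solve the KKT systems for these data.

Proposition 2.3 gives the angle $2\arctan k=\varphi$. Since $m=0$, the norms $\|w(z)\|$ and $\|J_z\|$ are bounded in terms of $k$. □

### 6.2 Proof of Theorem 6.1

**(a)** Let $M$ be a large integer. Let $Y$ consist of $Y'=Z\cap M^{-2}\mathbb Z^d$ and the vertices of $Z$. Lemmas 6.2 and 6.3 provide a problem. Let $P\subset G$ be finite, with linear span $V$.

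The set $Y'$ splits into sets $Y_0$, each the intersection of $Z$ with a translate of $M^{-1}\mathbb Z^d$. Each has at least $cM^d$ elements.

The balanced vectors $\nu\in\mathbb R^{Y_0}$ with $x[\nu]\perp V$ form a space of dimension at least $|Y_0|-p-|P|$. On this space, (10) gives $\|x[\nu]\|^2\ge cM^{-2\sigma}\|\nu\|^2$. Consider the matrix whose columns are the projections of the $x_z$ onto $V^\perp$. Its squared Frobenius norm therefore satisfies
$$\sum_{z\in Y_0}\operatorname{dist}(x_z,V)^2\ge cM^{-2\sigma}\big(|Y_0|-p-|P|\big).$$
If $|P|\le c'M^d$ with $c'$ small, the average of $\operatorname{dist}(x(z),V)^2$ over $Y'$ is thus at least $cM^{-2\sigma}$.

The open balls of radius $M^{-2}/2$ about the points of $Y'$ are disjoint, and each meets $Z$ in volume at least $cM^{-2d}$. On each of them, $x(z)$ varies by at most $CM^{-2}=o(M^{-\sigma})$. So the average over $Z$ is also at least $cM^{-2\sigma}$.

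Finally, strong convexity gives $\operatorname{gap}_P(z)\ge\operatorname{dist}(x(z),V)^2/(2L)$. Taking $M$ to be a sufficiently small multiple of $\varepsilon^{-1/(2\sigma)}$ proves (a).

**(b)** Let $Y=\{j/M\mid0\le j\le M\}$, where $M=\lfloor(c_1c_2/\varepsilon)^{1/(2\sigma)}\rfloor$. The small constants $c_1$ and $c_2$ are chosen below.

For small $\varepsilon$, Lemma 6.2 uses $n_0\le n/2$ coordinates, because $\sigma>1$. Choose a power of two $n_1\in(n/4,n/2]$, and take pairwise orthogonal vectors $h_0,\dots,h_M\in\{\pm1\}^{n_1}$ from a Hadamard matrix. Define $a>0$ by $n_1a^2=c_1M^{-2\sigma}$.

Append $a(e+h_j)$ to $x_{j/M}$ and $a(e-h_j)$ to $s_{j/M}$. Fill the remaining coordinates with zeros. Nonnegativity and complementarity are preserved.

On the appended block, $s[\nu]=-x[\nu]$ and $\|x[\nu]\|^2=c_1M^{-2\sigma}\|\nu\|^2$. So the mixed form remains symmetric. By (10) and $\gamma>\sin\varphi$, inequality (11) holds if $c_1$ is small. Lemma 6.3 provides a problem.

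Join the points of a short-step sweep by segments. Since $Q_1=Q_2$, all points of this path satisfy (1) for the interpolated weights. They also satisfy $Xs\le5\mu e$. In the coordinates $\log x$, each segment has length at most $1$.

Consider the first point of the path with weight $j/M$. By (9), its squared distance from $w(j/M)$ is at most $C\varepsilon\le Cc_2n_1a^2$. If $c_2$ is small, then for all but $n_1/8$ of the appended indices, both $x_i$ and $s_i$ are within $a$ of their exact values. For these indices:

- if $(h_j)_i=1$, then $x_i\ge a$;
- if $(h_j)_i=-1$, then $s_i\ge a$, and so $x_i\le5\mu/a\le5c_2a\le a/3$.

The vectors $h_j$ and $h_{j+1}$ differ in $n_1/2$ places. So between the first visits to $j/M$ and $(j+1)/M$, at least $n_1/4$ components of $\log x$ change by more than $1$. The path therefore has length at least $M\sqrt{n_1}/2\ge M\sqrt n/4$, and the sweep has at least that many steps. □

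### 6.3 The Hessians Alone Do Not Suffice

When equations are present, even $Q_1=Q_2=I$ gives no saving by itself. Let $t_j=j/M$, let $e_0,\dots,e_M$ be the unit vectors of $\mathbb R^{M+1}$, and put
$$x_j=(t_j,\ t_j^2,\ e_j/M).$$
The convex hull $G$ of these points is defined by sign constraints and three equations.

Let the criteria be half the squared distances to $(0,-1,0)$ and $(5,-1,0)$. Put $y_j=(3t_j+2t_j^3,-1,0)$, a point between these two. For $k\ne j$,
$$(y_j-x_j)^T(x_k-x_j)=M^{-2}-(1+t_j^2)(t_k-t_j)^2\le0 .$$
So $x_j$ is the projection of $y_j$ onto $G$, and it is efficient.

The last $M+1$ coordinates show that
$$\sum_j\operatorname{dist}(x_j,\operatorname{span}P)^2\ge\frac{M+1-|P|}{M^2}.$$
Hence an $\varepsilon$-approximation with $\varepsilon<1/(4M^2)$ needs more than $M/2$ points.

### 6.4 Conclusions

Let $\pi/2<\varphi<\pi$ and let $L$ be sufficiently large. By Theorems 4.2 and 6.1, the worst-case size of a smallest mean $\varepsilon$-approximation over $\mathcal C(\varphi,L)$ is
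$$\varepsilon^{-\frac{(p-1)\pi}{4\pi-2\varphi}+o(1)}.$$
For $p\le3$, the same holds for $\varepsilon$-approximations. For $p\ge4$, our upper and lower exponents for $\varepsilon$-approximations are both below $(p-1)/2$ but do not coincide, and the exact value remains open. Our lower bound for sweeps does not cover long-step methods.
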